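\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\br}{\mathbb{R}}
\newcommand{\bc}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}{\mathrm{s.t.}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Bregman Douglas-Rachford Splitting on Networks:\\ A Convergence Dichotomy}
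\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask for which affine constraints the entropic Bregman reflection preserves the Bregman distance from feasible points. The answer is: exactly for flow conservation equations on disjoint sets of variables. We show that this property decides the convergence of the Bregman Douglas-Rachford splitting (BDRS) method. If both constraint blocks of a solvable linear program have it, then BDRS converges R-linearly for every step size, relaxation parameter and starting point. Conversely, a single copy of any other affine constraint with a positive solution can be attached to a network so that BDRS has a nonconstant periodic orbit. As an application, we obtain a scaling algorithm with unconditional linear convergence for optimal transport with a free common marginal, that is, for the minimum mean cycle problem.
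\end{abstract}

\section{Introduction}

This paper concerns the Bregman Douglas-Rachford splitting (BDRS) method of Ma, Xiao and Zhao \cite{MXZ}, with the Boltzmann-Shannon entropy as its kernel. We apply it to the linear program
\be\label{LP}
\min_x\ \ip{c}{x},\quad \st\quad x\in L_A\cap L_B,\ x\ge 0,
\ee
where $L_A,L_B\subseteq\br^n$ are affine subspaces, each containing a positive vector. Let $J_A$ and $J_B$ be the Kullback-Leibler (KL) projections onto them. Products, quotients and scalar functions of vectors are componentwise throughout. Starting from $z^0>0$, the method computes
\begin{subequations}\label{BDRS}
\begin{align}
x^k&:=J_B(z^k),\\
y^k&:=J_A\big(e^{-\gamma c}(x^k)^2/z^k\big),\\
z^{k+1}&:=z^k\,(y^k/x^k)^{2\theta}.
\end{align}
\end{subequations}
Here $\gamma>0$ is the step size and $\theta\in(0,1)$ is a relaxation parameter. In the notation of \cite{MXZ}, this is the iteration of $M^h_{1-\theta}(R^h_{\gamma A}R^h_{\gamma B})$ for the operators $A=c+N_{L_A}$ and $B=N_{L_B}$, where $N_L$ is the normal cone. The original method has $\theta=1/2$, and we use the name BDRS for every $\theta\in(0,1)$.

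The Euclidean Douglas-Rachford method converges for all step sizes and starting points because its reflections are nonexpansive \cite{LM,EB}. Their counterpart in BDRS is the Bregman reflection $R_L(z)=J_L(z)^2/z$ introduced in \cite{MXZ}. This map is an involution that fixes the positive points of $L$, but it can increase the KL distance from them. Indeed, BDRS is now known to cycle on some optimal transport (OT) problems \cite{Lemley}. The convergence theorems for OT restrict the shape or the entries of the data, or else the step size and the starting point \cite{Lemley,HT}.

These works fix the transport constraints and vary the data. We vary the constraints and ask: \emph{for which $L$ does $R_L$ preserve the distance from the points of $L$, and is this property what BDRS needs in order to converge?} To our knowledge, the question has not been considered before.

{\bf Our contributions.} Call $L$ a \emph{balance subspace} if it is defined by equations $\sum_{i\in I^+}x_i=\sum_{i\in I^-}x_i$ in which no variable occurs twice. We prove the following.
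\begin{enumerate}[(i)]
\item The reflection $R_L$ never increases the KL distance from points of $L$ if and only if $L$ is a balance subspace, and then it preserves that distance (Theorem \ref{thm:reflection}).
\item If $L_A$ and $L_B$ are balance subspaces and \eqref{LP} is solvable, then BDRS converges R-linearly to the KL projection of $z^0$ onto the solution set. This holds for all $\gamma$, $\theta$ and $z^0$, in every dimension, and without uniqueness or nondegeneracy assumptions (Theorem \ref{thm:conv}).
\item The class cannot be enlarged. For every other affine subspace $L$ containing a positive vector, there is a feasibility problem made of one copy of $L$ and balance equations on which BDRS cycles (Theorem \ref{thm:cycle}). One equation $x_1=1$, or one equation $x_1=2x_2$, is enough.
\item We derive a scaling algorithm for the minimum mean cycle problem that converges linearly for every cost matrix and step size (Corollary \ref{cor:mmc}).
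\end{enumerate}

{\bf Organization.} Section \ref{sec:prelim} fixes the notation and reviews earlier work. Section \ref{sec:reflection} classifies the distance-preserving reflections, and Section \ref{sec:dichotomy} presents the dichotomy. The application is in Section \ref{sec:app}, and Section \ref{sec:conclusion} lists what remains open. The two appendices contain the proof of the linear rate and the construction of the periodic orbits.

\section{Preliminaries and Existing Results}\label{sec:prelim}

\subsection{Entropic Projections and Reflections}

The entropy $h(x)=\sum_i x_i(\log x_i-1)$ generates the distance
\[
D(x,z)=\sum_i \Big(x_i\log\frac{x_i}{z_i}-x_i+z_i\Big),\qquad x\ge0,\ z>0.
\]
For $z\geq 0$, we call $|z|:=\sum_i z_i$ the mass of $z$.

\begin{definition}
An affine subspace $L\subseteq\br^n$ is \emph{admissible} if it contains a positive vector. Its normal space is $W_L:=(L-L)^\perp$. For $z>0$, the projection $J_L(z)$ is the minimizer of $D(\cdot,z)$ over $L\cap\br^n_+$, and the reflection is $R_L(z):=J_L(z)^2/z$.
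\end{definition}

It is classical that $J_L(z)$ is the unique positive $x\in L$ with $\log(z/x)\in W_L$ \cite{Csiszar}. Thus every $z>0$ can be written uniquely as $xe^w$ with $x\in L$ positive and $w\in W_L$, and
\be\label{JR}
J_L(xe^w)=x,\qquad R_L(xe^w)=xe^{-w}.
\ee
We abbreviate $W_{L_A}$ to $W_A$, $R_{L_A}$ to $R_A$, and so on. Since \eqref{BDRS} depends only on the product $\gamma c$, we take $\gamma=1$ in its analysis.

\begin{lemma}\label{lem:shift}
Let $a\in W_A$ and $b\in W_B$. If $(x^k,y^k,z^k)$ satisfies \eqref{BDRS} with cost $c$, then $(x^k,y^k,z^ke^{\gamma b})$ satisfies it with cost $c-a-b$.
\end{lemma}
\begin{proof}
The arguments of $J_B$ and $J_A$ are multiplied by $e^{\gamma b}$ and $e^{\gamma a}$, respectively. By \eqref{JR}, the projections do not change.
\end{proof}

We use two facts about linear inequalities. A solvable linear program has a strictly complementary primal-dual solution \cite{GT}. The distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities \cite{Hoffman}.

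\subsection{Existing Convergence Results}

The analysis of BDRS in \cite{MXZ} uses vanishing step sizes and bounded subgradients, so it does not cover constraints. Later work has focused on OT. Chin and Schiffer \cite{CS} identified BDRS with an annealed Sinkhorn method with momentum, and they studied the relaxed iteration. For zero cost, Ma proved convergence under a bound on the cross-ratios of the initial matrix and also found a cycle; we refer to \cite{Lemley} for an account of both results. Lemley \cite{Lemley} proved convergence for zero cost when there are at most two rows or two columns, or when all cross-ratios are at most $43$. He also gave computer-assisted examples of attracting cycles.

For general OT costs, Hou and Toh \cite{HT} proved R-linear convergence from a positive feasible point with zero multiplier, provided that the step size is small enough for the instance. They identified the limit as a KL projection and showed that it is strictly complementary. Our Theorem \ref{thm:conv} has conclusions of the same kind with no condition on the step size or the starting point. It concerns different constraints and does not contain their theorem.

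\section{Distance-Preserving Bregman Reflections}\label{sec:reflection}

In this section, we answer the first half of our question.

\begin{definition}
A \emph{balance subspace} is a set $L=\{x\in\br^n\mid\ip{\sigma^j}{x}=0,\ j=1,\dots,q\}$, where $q\geq0$, the vectors $\sigma^j\in\{0,\pm1\}^n$ have disjoint supports, and each $\sigma^j$ has entries of both signs.
\end{definition}

Such an $L$ is admissible, and $W_L$ is spanned by the $\sigma^j$. Let $Z_j^\pm$ be the sum of the $z_i$ with $\sigma^j_i=\pm1$. For $i$ in the support of $\sigma^j$, we have
\be\label{explicit}
J_L(z)_i=z_i\,(Z_j^-/Z_j^+)^{\sigma^j_i/2},\qquad R_L(z)_i=z_i\,(Z_j^-/Z_j^+)^{\sigma^j_i},
\ee
and the unconstrained coordinates are unchanged. The first formula is Osborne's matrix balancing step \cite{Osborne}. The second says that \emph{the reflection exchanges the masses of the two sides of each equation}. In particular, $|R_L(z)|=|z|$.

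\begin{example}
Consider a bipartite directed graph in which every node has an entering and a leaving arc. Flow conservation at the nodes of one side defines a balance subspace $L_A$, and the other side defines $L_B$. The feasible points of \eqref{LP} are then the circulations.
\end{example}

\begin{theorem}\label{thm:reflection}
For an admissible affine subspace $L$, the following are equivalent.
\begin{enumerate}[(a)]
\item $L$ is a balance subspace.
\item $D(x,R_L(z))=D(x,z)$ for all $x\in L\cap\br^n_+$ and $z>0$.
\item $D(x,R_L(z))\le D(x,z)$ for all $x\in L\cap\br^n_+$ and $z>0$.
\item $\ip{y}{w^3}=0$ for all positive $y\in L$ and all $w\in W_L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $z=ye^w$ with $y\in L$ and $w\in W_L$. Since $\ip{x}{w}=\ip{y}{w}$ for $x\in L$, we have
\be\label{defect}
D(x,z)-D(x,R_L(z))=2\ip{y}{\sinh w-w}.
\ee
Under (a), the vector $\sinh w-w$ lies in $W_L=L^\perp$, which gives (b) and hence (c). The right-hand side of \eqref{defect} is odd in $w$, so (c) forces it to vanish identically. Its cubic term gives (d).

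Assume (d). The positive points of $L$ span it affinely, so $w^3\perp L$ for all $w\in W_L$. In particular $w^3\in W_L$, and by polarization $W_L$ contains the product of any three of its elements. Choose $w\in W_L$ outside the finitely many \emph{proper} subspaces of $W_L$ of the form $\{v_i=0\}$ or $\{v_i=\pm v_j\}$. Every odd polynomial in $w$ belongs to $W_L$. By interpolation, for each nonzero value $t$ among the $|w_i|$, the space $W_L$ contains the vector $\sigma^t$ whose entries are $\mathrm{sign}(w_i)$ where $|w_i|=t$ and zero elsewhere.

The vectors $\sigma^t$ have disjoint supports. They span $W_L$, because every relation $w_i=0$ or $w_i=\pm w_j$ satisfied by $w$ holds throughout $W_L$. Moreover $\sigma^t=(\sigma^t)^3\perp L$, so $L=W_L^\perp$. Since $L$ contains a positive vector, each $\sigma^t$ has both signs. This proves (a).
\end{proof}

\section{The Convergence Dichotomy for BDRS}\label{sec:dichotomy}

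\subsection{Convergence for Balance Subspaces}

If $L_A$ and $L_B$ are balance subspaces, the feasible set of \eqref{LP} is a cone. The problem is then solvable exactly when $c$ is nonnegative on this cone. Corollary \ref{cor:simplex} below treats arbitrary costs by normalization.

\begin{theorem}\label{thm:conv}
Let $L_A$ and $L_B$ be balance subspaces, and assume that the solution set $\X^*$ of \eqref{LP} is nonempty. For all $\gamma>0$, $\theta\in(0,1)$ and $z^0>0$, the iteration \eqref{BDRS} has the following properties.
\begin{enumerate}[(i)]
\item Let $a\in W_A$ and $b\in W_B$ satisfy $r:=c-a-b\ge0$. With $M:=|z^0e^{\gamma b}|$ and $\theta_0:=\min\{\theta,1-\theta\}$,
\[
\sum_{k=0}^\infty\Big(2\theta\gamma\ip{r}{y^k}+\frac{\theta_0}{M}\|x^k-y^k\|_1^2\Big)\le M.
\]
\item Both $x^k$ and $y^k$ converge to the minimizer $\bar x$ of $D(\cdot,z^0)$ over $\X^*$.
\item The sequences $x^k$, $y^k$ and $z^k$ converge R-linearly.
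\end{enumerate}
\end{theorem}

The Lyapunov function is the mass of $z^k$, and its decrease is measured by a Hellinger distance. The same two quantities appear in the analysis of Osborne's algorithm by Altschuler and Parrilo \cite{AP1}.

\begin{proof}[Proof of (i) and (ii)]
(i) By Lemma \ref{lem:shift}, we may assume $\gamma=1$, $c=r\ge0$ and $M=|z^0|$. By \eqref{JR}, there are $u^k\in W_B$ and $p^k\in W_A$ such that
\be\label{multipliers}
z^k=x^ke^{u^k},\qquad x^ke^{-u^k-c}=y^ke^{p^k}.
\ee
Put $\hat z^k:=z^k(y^k/x^k)^2=y^ke^{-p^k-c}$. Then
\be\label{update}
\hat z^k=e^{-c}R_A\big(e^{-c}R_B(z^k)\big),\qquad
z^{k+1}=(z^k)^{1-\theta}(\hat z^k)^\theta=z^ke^{-2\theta(u^k+p^k+c)}.
\ee
Both reflections preserve mass. Hence $|z^k|=|y^ke^{p^k+c}|$ and $|y^ke^{p^k}|=|y^ke^{-p^k}|=|\hat z^ke^c|$. This gives the two bounds
\begin{align}
|z^k|-|\hat z^k|&=2\ip{y^k}{\sinh(p^k+c)-\sinh p^k}\ge2\ip{c}{y^k},\label{loss1}\\
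|z^k|-|\hat z^k|&\ge\ip{e^c-\one}{\hat z^k}.\label{loss2}
\end{align}
For $s,t>0$ we have $s^{1-\theta}t^\theta\le(1-\theta)s+\theta t-\theta_0(\sqrt s-\sqrt t)^2$. Indeed, for $\theta\le1/2$ this is the AM-GM inequality for $s$ and $\sqrt{st}$ with weights $1-2\theta$ and $2\theta$, and the other case is symmetric. Therefore
\be\label{descent}
|z^{k+1}|\le|z^k|-\theta\big(|z^k|-|\hat z^k|\big)-\theta_0\big\|\sqrt{z^k}-\sqrt{\hat z^k}\big\|_2^2,
\ee
and in particular $|z^k|$ is nonincreasing. Since $y^k-x^k=\sqrt{R_B(z^k)}\,\big(\sqrt{\hat z^k}-\sqrt{z^k}\big)$, the Cauchy-Schwarz inequality gives $\|x^k-y^k\|_1^2\le M\|\sqrt{z^k}-\sqrt{\hat z^k}\|_2^2$. Summing \eqref{descent} and using \eqref{loss1} proves (i).

(ii) Let $S$ be the union of the supports of the points of $\X^*$. By convexity, some point of $\X^*$ has support $S$. By strict complementarity and Lemma \ref{lem:shift}, we may assume that
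\be\label{strict}
c_i=0\quad(i\in S),\qquad c_i>0\quad(i\notin S).
\ee
This shift leaves $\X^*$ unchanged and adds a constant to $D(\cdot,z^0)$ on $\X^*$, so it does not affect $\bar x$. Let $m_k$ and $\hat m_k$ be the masses of $z^k$ and $\hat z^k$ outside $S$. From \eqref{update}, \eqref{loss2} and \eqref{descent}, we obtain
\be\label{offmass}
m_{k+1}\le(1-\theta)m_k+\theta\hat m_k,\qquad \hat m_k\le C\big(|z^k|-|z^{k+1}|\big)
\ee
for a constant $C$. Hence $\sum_km_k<\infty$. Since $(x^k)^2=z^kR_B(z^k)\le Mz^k$, the sequence $x^k$ is bounded and tends to zero outside $S$. Also $x^k-y^k\to0$ by (i). So every cluster point $x^\infty$ lies in $L_A\cap L_B$ and is supported in $S$, that is, $x^\infty\in\X^*$.

Every $x^*\in\X^*$ is orthogonal to $u^k$, $p^k$ and $c$. Thus \eqref{multipliers} and \eqref{update} imply
\[
\ip{x^*}{\log x^k}=\ip{x^*}{\log z^k}=\ip{x^*}{\log z^0}.
\]
Taking $x^*$ with support $S$ shows that the bounded sequences $x^k$ and $z^k$ stay away from zero on $S$. Passing to the limit, we find that $\log(x^\infty_S/z^0_S)$ is orthogonal to $x^*_S$ for all $x^*\in\X^*$. This vector is the gradient of $D(\cdot,z^0)$ at $x^\infty$ within $\br^S$, so $x^\infty=\bar x$.
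\end{proof}

Part (iii) is proved in Appendix \ref{app:linear}.

\begin{corollary}\label{cor:simplex}
Let $L_A$ and $L_B$ be balance subspaces, let $c\in\br^n$ be arbitrary, and assume that
\be\label{LPsimplex}
\min_x\ \ip{c}{x},\quad\st\quad x\in L_A\cap L_B,\ \ip{\one}{x}=1,\ x\ge0
\ee
is feasible. For all $\gamma>0$, $\theta\in(0,1)$ and $z^0>0$, the vectors $x^k/|x^k|$ and $y^k/|y^k|$ converge R-linearly to the KL projection of $z^0$ onto the solution set of \eqref{LPsimplex}.
\end{corollary}
\begin{proof}
Let $v^*$ be the optimal value. The projections \eqref{explicit} are positively homogeneous, so replacing $c$ by $c-v^*\one$ changes the iterates only by scalar factors. For the new cost, $\X^*$ is the cone over the solution set of \eqref{LPsimplex}. Theorem \ref{thm:conv} applies, and $\bar x$ has nonempty support $S$. The vector $\log(\bar x_S/(|\bar x|z^0_S))$ has the same inner product $-\log|\bar x|$ with every solution of \eqref{LPsimplex}. This identifies $\bar x/|\bar x|$ as the projection.
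\end{proof}

\begin{remark}
By \eqref{JR} and homogeneity, the normalized vectors are exactly the BDRS iterates obtained when the equation $\ip{\one}{x}=1$, which involves \emph{all} the variables, is added to both blocks. The range of $\theta$ is sharp. For $\theta=1$, which is the Bregman Peaceman-Rachford method, take $c=0$, $L_A=\{x_1=x_2\}$ and $L_B=\br^2$. Then each iteration swaps the two coordinates of $x^k$.
\end{remark}

\subsection{Cycles for Every Other Constraint}

The failure of one Lyapunov function does not in itself prevent convergence. For BDRS, however, it always leads to a counterexample.

\begin{theorem}\label{thm:cycle}
Let $L\subseteq\br^n$ be an admissible affine subspace that is not a balance subspace, and let $\theta\in(0,1)$. Then there are balance subspaces $L'\subseteq\br^{n'}$ and $L_B\subseteq\br^{n+n'}$ with the following properties. The sets $L_A:=L\times L'$ and $L_B$ have a common positive point. For $c=0$ and some $z^0>0$, the iteration \eqref{BDRS} is periodic, and neither $x^k$ nor $y^k$ is constant.
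\end{theorem}

The proof is in Appendix \ref{app:cycle}. Since $c=0$, the cycle is present for every step size. Theorems \ref{thm:reflection}, \ref{thm:conv} and \ref{thm:cycle} together answer our question.

\begin{corollary}
Fix $\theta\in(0,1)$. For an admissible affine subspace $L$, the following are equivalent.
\begin{enumerate}[(a)]
\item $L$ is a balance subspace.
\item $R_L$ preserves the KL distance from every nonnegative point of $L$.
\item Whenever $L'$ and $L_B$ are balance subspaces and $(L\times L')\cap L_B$ contains a positive vector, the sequence $x^k$ generated by BDRS with $L_A=L\times L'$ and $c=0$ converges for every $z^0>0$.
\end{enumerate}
\end{corollary}

\section{Application to Optimal Transport with a Free Marginal}\label{sec:app}

Prescribed marginals do not define balance subspaces. The situation changes if the two marginals are only required to agree. Take a directed graph, not necessarily bipartite, in which every node has an entering and a leaving arc. For arc costs $C_{ij}$, consider
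\be\label{MMC}
\min_X\ \ip{C}{X},\quad\st\quad X\one=X^\top\one,\ \sum_{ij}X_{ij}=1,\ X\ge0,
\ee
where $X$ is supported on the arcs. This is the linear programming form of the minimum mean cycle problem. It has an exact combinatorial algorithm \cite{Karp}, and Altschuler and Parrilo \cite{AP2} approximate it by applying Osborne's algorithm to an entropic regularization.

We introduce the common marginal $\nu$ as a variable of zero cost, and we set
\[
L_A=\{(X,\nu)\mid X\one=\nu\},\qquad L_B=\{(X,\nu)\mid X^\top\one=\nu\}.
\]
Both are balance subspaces. Let $K_{ij}=e^{-\gamma C_{ij}}$, and write $\circ$ for the entrywise product. For $\theta=1/2$, BDRS becomes
\begin{subequations}\label{MMCalg}
\begin{align}
f^k&:=\sqrt{\nu^k\big/\big(g^{k-1}\circ((X^k\circ K)g^{k-1})\big)},\\
g^k&:=\sqrt{\nu^k\big/\big(f^k\circ((X^k\circ K)^\top f^k)\big)},\\
X^{k+1}&:=\diag(f^k)(X^k\circ K)\diag(g^k),\qquad \nu^{k+1}:=\nu^k/(f^k\circ g^k).
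\end{align}
\end{subequations}
Like the OT iteration in \cite{MXZ}, this takes two matrix-vector products per step. The pair $(X^k,\nu^k)$ may be rescaled by a common factor at any time.

\begin{corollary}\label{cor:mmc}
Let $X^0$ be positive on the arcs, and let $\nu^0,g^{-1}>0$. For every $C$ and every $\gamma>0$, the matrices $X^k/\sum_{ij}X^k_{ij}$ converge R-linearly to an optimal solution of \eqref{MMC}.
\end{corollary}
\begin{proof}
For $k\ge1$, put $x^k=(X^k,\nu^k)$ and $z^k=(X^k\diag(g^{k-1})^{-1},\,\nu^k\circ g^{k-1})$. The updates give $x^k\in L_B$, and $\log(z^k/x^k)\in W_B$, so $x^k=J_B(z^k)$. By \eqref{explicit}, the second step of \eqref{BDRS} yields
\[
y^k=\big(\diag(f^k)(X^k\circ K)\diag(g^{k-1}),\ \nu^k/(f^k\circ g^{k-1})\big).
\]
Then $z^ky^k/x^k=z^{k+1}$, so these are BDRS iterates. The graph contains a cycle, so Corollary \ref{cor:simplex} applies. In that corollary, $X$ carries half of the mass of each feasible point.
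\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that balance subspaces are the only admissible affine sets whose entropic reflection preserves distance. They also form a maximal product-closed class on which BDRS converges unconditionally. Two matters remain open. First, our linear rate depends on the instance and the starting point and is not explicit, so we claim no complexity improvement for \eqref{MMC}. Second, our cycles live on networks with long paths, and we have not determined their stability or the smallest network that carries one for a given $L$.

\appendix

\section{Linear Convergence of BDRS}\label{app:linear}

In this section, we prove Theorem \ref{thm:conv}(iii). We keep the notation of the proof of (ii), including $\gamma=1$ and \eqref{strict}. The letter $C$ denotes constants independent of the iteration number. The main task is to show that the limit of $z^k$ corresponds to a strictly complementary dual solution. If $S$ is empty, only Step 4 is needed, with $a=b=0$.

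\medskip\noindent{\bf Step 1: the iteration on $S$.}
Call an equation of $L_A$ or $L_B$ \emph{active} if its support meets $S$. The point $\bar x$ satisfies all the equations and has support $S$, so each active equation has both signs on $S$. The restrictions of the active equations therefore define two balance subspaces of $\br^S$. Their normal spaces $W_A^S$ and $W_B^S$ are the restrictions of $W_A$ and $W_B$. We give $\br^S$ the inner product $\ip{v}{v'}_*=\sum_{i\in S}\bar x_iv_iv'_i$, with norm $\|\cdot\|$, and we set
\[
\cN:=W_A^S\cap W_B^S,\qquad \mathcal V:=(W_A^S+W_B^S)\cap\cN^\perp .
\]

Let $\Psi$ be the zero-cost BDRS map of the restricted problem in the coordinates $\log(z/\bar x_S)$. It is smooth and $\Psi(0)=0$. By Lemma \ref{lem:shift}, $\Psi(\zeta+\nu)=\Psi(\zeta)+\nu$ for $\nu\in\cN$, and such a shift does not change $x$ or $y$. Linearizing \eqref{JR} gives the Euclidean Douglas-Rachford operator
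\[
\Psi'(0)=(1-\theta)I+\theta U,\qquad U:=(I-2\Pi_A)(I-2\Pi_B),
\]
where $\Pi_A$ and $\Pi_B$ are the orthogonal projections onto $W_A^S$ and $W_B^S$. The isometry $U$ preserves $\mathcal V$. If $U\chi=\chi\in\mathcal V$, then $\Pi_A\chi=\Pi_B\chi\in\cN\cap\cN^\perp=\{0\}$, and so $\chi=0$. Hence $\Psi'(0)$ has norm less than one on $\mathcal V$.

On $S$, the sequences $x^k,y^k,z^k$ are bounded above and away from zero. So the factors in \eqref{explicit} are bounded at the active equations. At the other equations, the reflections preserve mass. It follows that the arguments of $J_B$ and $J_A$ have mass $O(m_k)$ outside $S$. By \eqref{explicit}, the vectors $\zeta^k:=\log(z^k_S/\bar x_S)$ therefore satisfy
\[
\zeta^{k+1}=\Psi(\zeta^k)+O(m_k).
\]
By \eqref{multipliers} and \eqref{update}, $\log(z^k_S/x^j_S)\in W_A^S+W_B^S$ for all $j$. Letting $j\to\infty$, we can write $\zeta^k=\nu^k+\chi^k$ with $\nu^k\in\cN$ and $\chi^k\in\mathcal V$. Since $\zeta^k=u^k_S+o(1)=-p^k_S+o(1)$, we have $\chi^k\to0$. Consequently, for some $q<1$ and all large $k$,
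\be\label{local}
\begin{aligned}
\|\chi^{k+1}\|&\le q\|\chi^k\|+Cm_k,\\
\|\nu^{k+1}-\nu^k\|+\|\log(x^k_S/\bar x_S)\|+\|\log(y^k_S/\bar x_S)\|&\le C(\|\chi^k\|+m_k).
\end{aligned}
\ee
Thus $\sum_k\|\chi^k\|<\infty$, and $\zeta^k$ converges to some $\nu^\infty\in\cN$. Put $\varepsilon^k:=\zeta^k-\nu^\infty$. Summing the tails of \eqref{local} and \eqref{offmass}, we obtain for large $k$
\be\label{tail}
\|\varepsilon^k\|\le C\Big(\|\chi^k\|+\sum_{j\ge k}m_j\Big)\le C\Big(\|\chi^k\|+m_k+|z^k|-\lim_j|z^j|\Big).
\ee

\medskip\noindent{\bf Step 2: the errors $\varepsilon^k$ are summable.}
Let $\cD:=\{(a,b)\in W_A\times W_B\mid c-a-b\ge0\}$. For $(a,b)\in\cD$, the vector $c-a-b$ is orthogonal to $\bar x$, so it vanishes on $S$. Hence the polyhedron $\cD_S:=\{b_S\mid(a,b)\in\cD\}$ lies in $\cN$. Define
\[
a^N:=-\frac1N\sum_{k<N}p^k,\quad b^N:=-\frac1N\sum_{k<N}u^k,\quad Q_N:=\sum_{k<N}\varepsilon^k,\quad\Lambda_N:=\sum_{k<N}\|\varepsilon^k\|.
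\]
By \eqref{update} and the summability of $\zeta^k-u^k_S=\log(x^k_S/\bar x_S)$,
\be\label{averages}
N(c-a^N-b^N)=\frac{1}{2\theta}\log\frac{z^0}{z^N},\qquad N(b^N_S+\nu^\infty)=-Q_N+O(1).
\ee
Since $z^N$ is bounded, Hoffman's bound shows that $(a^N,b^N)$ is within $C/N$ of $\cD$. As $Q_N=o(N)$, we get $0\in\cD_S+\nu^\infty$. Moreover, $-Q_N$ stays within bounded distance of the polyhedral cone $\mathcal K$ generated by $\cD_S+\nu^\infty$.

Fix $(a,b)\in\cD$, and put $\beta:=b_S+\nu^\infty\in\cN$. By Lemma \ref{lem:shift} and \eqref{descent}, the mass $|z^ke^b|$ is nonincreasing. The vector $\cosh\beta$ is constant on the support of each restricted equation. Since $\bar x_S$ satisfies these equations, $\ip{\cosh\beta}{v}_*=0$ for all $v\in W_A^S+W_B^S$. Therefore
\be\label{masses}
0\le|z^ke^b|-\lim_j|z^je^b|=\ip{e^\beta}{e^{\varepsilon^k}-\one}_*+O(m_k)=\ip{\sinh\beta}{\varepsilon^k}_*+O(m_k+\|\varepsilon^k\|^2).
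\ee

Suppose that $\Lambda_N\to\infty$, and let $Q$ be a cluster point of $Q_N/\Lambda_N$. Then $-Q\in\mathcal K$. The error terms in \eqref{masses} sum to $o(\Lambda_N)$, so $\ip{\sinh\beta}{Q}_*\ge0$ for all $\beta\in\cD_S+\nu^\infty$. Replacing $\beta$ by $t\beta$ and letting $t\downarrow0$ gives $\ip{\beta}{Q}_*\ge0$ on $\mathcal K$. The choice $\beta=-Q$ yields $Q=0$. Hence $Q_N=o(\Lambda_N)$.

Now \eqref{masses} with $a=b=0$ shows that $\sum_{k<N}(|z^k|-\lim_j|z^j|)=o(\Lambda_N)$. By \eqref{tail}, $\Lambda_N\le C+o(\Lambda_N)$, which is a contradiction. So $\Lambda_N$ and $Q_N$ are bounded.

\medskip\noindent{\bf Step 3: strict complementarity.}
By \eqref{averages}, we now have $b^N_S=-\nu^\infty+O(1/N)$ and $a^N_S=\nu^\infty+O(1/N)$. Since $\nu^\infty\in\cN$, we can change $a^N$ and $b^N$ by $O(1/N)$ within $W_A$ and $W_B$ to obtain a pair $(a,b)$ with $a_S=\nu^\infty=-b_S$. For $i\notin S$ we have $z^N_i\to0$, and so $N(c-a^N-b^N)_i\to+\infty$. Thus, for a large fixed $N$, the cost $c-a-b$ satisfies \eqref{strict}.

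\medskip\noindent{\bf Step 4: geometric decay.}
Apply Lemma \ref{lem:shift} with this pair. For the shifted iterates we have $z^k_S\to\bar x_S$, so $u^k_S\to0$ and $p^k_S\to0$. The factors in \eqref{explicit} at the active equations therefore tend to one, and each reflection multiplies the mass outside $S$ by $1+o(1)$. Let $\delta>0$ be a lower bound for the shifted cost outside $S$. By \eqref{update}, $\hat m_k\le(e^{-2\delta}+o(1))m_k$ for the shifted iterates. So $m_k$ decays geometrically by \eqref{offmass}.

The shift changes $m_k$ by a bounded factor, so the same decay holds before the shift. Then \eqref{local} gives R-linear convergence on $S$. Outside $S$, it follows from $(x^k)^2=z^kR_B(z^k)$ and $(y^k)^2=\hat z^kR_B(z^k)$. \qed

\section{Construction of Periodic Orbits}\label{app:cycle}

In this section, we prove Theorem \ref{thm:cycle}. We join $L$ to a single balance equation by long paths. On a path, BDRS transmits slow oscillations with a delay and a small loss, while the cubic term in \eqref{defect} lets $L$ act as a source. We tune the network to resonate at two frequencies in the ratio $1:2$, and we choose the amplitudes so that the source offsets the loss. The description by incoming and outgoing waves is standard in circuit theory \cite{Fettweis}. The argument is a Lyapunov-Schmidt reduction to amplitude equations of the type studied in \cite{AGH}. The notation of Appendix \ref{app:linear} is not used here.

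\subsection{The network}

Let $E=\{1,\dots,n+12\}$. We call the last twelve indices \emph{arms}, and we regard $W:=W_L$ as a subspace of $\br^E$ by appending zeros. Each $j\in E$ will have a weight $\mu_j>0$, a sign $\sigma_j\in\{0,\pm1\}$, and a length $\ell_j>0$ with $\ell_j/\pi$ irrational. Write $\ip{v}{v'}_\mu=\sum_j\mu_j\overline{v_j}v'_j$, and let $\Pi$ be the corresponding orthogonal projection onto $W$, complexified when needed. It involves only the first $n$ coordinates.

By Theorem \ref{thm:reflection}, we can choose a positive point $(\mu_1,\dots,\mu_n)\in L$ such that the cubic form $v\mapsto\ip{\mu}{(\Pi v)^3}$ is nonzero. A cubic form that vanishes on $\{0,\pm1\}^n$ is zero, as one sees by evaluating it at the vectors with one, two and three nonzero entries. We can therefore choose $\sigma_1,\dots,\sigma_n$ so that
\be\label{kappa}
w:=\Pi\sigma\quad\text{satisfies}\quad\kappa:=\ip{\mu}{w^3}>0.
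\ee
Set $\ell_1=\dots=\ell_n=\ell_0:=1/2$. The arms will be chosen in Section \ref{sec:arms}. They will have signs $\pm1$, both of which occur, and they will ensure that $\ip{\sigma}{\mu}=0$.

Let $T$ be a large odd integer, and put $\omega:=2\pi/T$ and $N_j:=\lfloor\theta\ell_j/\omega\rfloor$. The variables are $x_{j,l}$ for $j\in E$ and $0\le l\le2N_j$. The two blocks are
\begin{align*}
L_A:&\quad(x_{1,0},\dots,x_{n,0})\in L,&& x_{j,2l+1}=x_{j,2l+2}\quad(0\le l<N_j),\\
L_B:&\quad\textstyle\sum_j\sigma_jx_{j,2N_j}=0,&& x_{j,2l}=x_{j,2l+1}\quad(0\le l<N_j).
\end{align*}
They have the form required in Theorem \ref{thm:cycle}, and $x_{j,l}=\mu_j$ is a common positive point.

We expand $T$-periodic sequences as $f(k)=\sum_{|m|<T/2}f[m]e^{\ii m\omega k}$. For such sequences, the relation $s(k+1)=(1-\theta)s(k)+\theta s''(k)$ means $s=Fs''$, where $F$ is the Fourier multiplier with symbol
\[
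F_m=\frac{\theta}{e^{\ii m\omega}-1+\theta}.
\]
The operator $F^N$ acts on coordinate $j$ as $F^{N_j}$.

\begin{lemma}\label{lem:waves}
Let $\xi,\eta,u,p$ be $T$-periodic sequences in $\br^E$ such that
\begin{gather}
\xi+u=F^{N+1}(\eta-p),\qquad\eta+p=F^N(\xi-u),\qquad u(k)\in\br\sigma,\quad p(k)\in W,\label{waves}\\
\ip{\sigma}{e^\xi-\one}_\mu=0,\qquad\Pi(e^\eta-\one)=0.\label{ends}
\end{gather}
Then BDRS with $c=0$ has a $T$-periodic orbit with $x^k_{j,2N_j}=\mu_je^{\xi_j(k)}$ and $y^k_{j,0}=\mu_je^{\eta_j(k)}$.
\end{lemma}
\begin{proof}
Define $z_{j,l}=\mu_je^{s_{j,l}}$ by $s_{j,2l}=F^{l+1}(\eta_j-p_j)$ and $s_{j,2l+1}=F^{N_j-l}(\xi_j-u_j)$. Let $s'$ and $s''$ be the corresponding logarithmic coordinates of $R_B(z)$ and $R_A(R_B(z))$. By \eqref{explicit}, the reflection for an equation with two variables swaps them.

Since $s_{j,2N_j}=\xi_j+u_j$, equations \eqref{JR} and \eqref{ends} give $s'_{j,2N_j}=\xi_j-u_j$. Thus $s'_{j,2l}=F^{N_j-l}(\xi_j-u_j)$ for $0\le l\le N_j$, and $s'_{j,2l+1}=s_{j,2l}$. In particular $s'_{j,0}=\eta_j+p_j$, so \eqref{JR} and \eqref{ends} give $s''_{j,0}=\eta_j-p_j$. Finally, $s''_{j,2l+1}=s'_{j,2l+2}$ and $s''_{j,2l+2}=s_{j,2l}$. Hence $s=Fs''$ in every coordinate, which is the BDRS update.
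\end{proof}

\subsection{The linear response}

We have $|F_m|^{-2}=1+4(1-\theta)\theta^{-2}\sin^2(m\omega/2)$. By Bernoulli's inequality,
\be\label{damping}
\big(1-|F_m|^{2N_j}\big)^{-1}\le1+\frac{C}{m^2\omega}\qquad(0<|m|<T/2).
\ee
For fixed $m$ and $\omega\to0$,
\be\label{limits}
F_m^{N_j}\to e^{-\ii m\ell_j},\qquad 1-|F_m|^{2N_j}=\frac{1-\theta}{\theta}m^2\ell_j\,\omega+o(\omega),
\ee
and the same holds with $N_j+1$ in place of $N_j$.

In this subsection, $\xi,\eta,u,p\in\bc^E$ denote the $m$-th Fourier coefficients of a solution of \eqref{waves}, where $m\neq0$. Taking squared norms in \eqref{waves} and adding gives
\be\label{energy}
4\re\big(\ip{u}{\xi}_\mu+\ip{p}{\eta}_\mu\big)=-\sum_j\mu_j\Big[\big(1-|F_m|^{2N_j+2}\big)|\eta_j-p_j|^2+\big(1-|F_m|^{2N_j}\big)|\xi_j-u_j|^2\Big].
\ee
In the limit $\omega\to0$, the two equations in \eqref{waves} are equivalent to
\be\label{limitsystem}
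\xi=\ii\big(\cot(m\ell)\,u+\csc(m\ell)\,p\big),\qquad\eta=\ii\big(\csc(m\ell)\,u+\cot(m\ell)\,p\big).
\ee
If we prescribe $u=\sigma$ and $\Pi\eta=0$, then \eqref{limitsystem} has the unique solution $(\xi,\eta,p)=(\ii\Xi_m,\ii H_m,P_m)$, where
\[
P_m:=-\sec(m\ell_0)\,w,\qquad\Xi_m:=\cot(m\ell)\,\sigma+\csc(m\ell)\,P_m,\qquad H_m:=\csc(m\ell)(\sigma-w).
\]
For fixed $m$ and small $\omega$, the system \eqref{waves} with the same prescription thus has a unique solution, and it tends to this one. By \eqref{limits} and \eqref{energy}, that solution satisfies
\be\label{response}
\im\ip{\sigma}{\xi}_\mu=\rho_m+o(1),\qquad\re\ip{\sigma}{\xi}_\mu=-d_m\omega+o(\omega),
\ee
where
\[
\rho_m:=\ip{\sigma}{\Xi_m}_\mu,\qquad d_m:=\frac{(1-\theta)m^2}{4\theta}\ip{\ell}{\sigma^2+\Xi_m^2+P_m^2+H_m^2}_\mu>0.
\]

The interaction of the first two harmonics will be governed by
\[
\kappa_1:=\ip{\sigma}{\Xi_1\Xi_2}_\mu+\ip{P_1}{H_1H_2}_\mu,\qquad
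\kappa_2:=-\tfrac12\big(\ip{\sigma}{\Xi_1^2}_\mu+\ip{P_2}{H_1^2}_\mu\big).
\]

\begin{lemma}\label{lem:sum}
If $\ip{\sigma}{\mu}=0$, then $\kappa_1+\kappa_2=2\kappa_0$, where $\kappa_0:=\frac14\sec^2(\ell_0)\sec(2\ell_0)\,\kappa>0$.
\end{lemma}
\begin{proof}
The limit of the first equation in \eqref{waves} is $\ii\Xi_m+\sigma=e^{-\ii m\ell}(\ii H_m-P_m)$. The expression $\re(f_1^2\overline{f_2})$ is unchanged when each $f_m$ is multiplied by $e^{-\ii m\ell}$. Hence, componentwise,
\[
\sigma^3-\sigma\Xi_1^2+2\sigma\Xi_1\Xi_2=-P_1^2P_2+P_2H_1^2-2P_1H_1H_2.
\]
Take the inner product with $\mu$, and use $\sigma^3=\sigma$ and \eqref{kappa}.
\end{proof}

\subsection{Choice of the arms}\label{sec:arms}

We choose the arms so that
\be\label{tuning}
\ip{\sigma}{\mu}=0,\qquad\kappa_1=\kappa_2=\kappa_0,\qquad\rho_1=\rho_2=0,\qquad\rho_m\ne0\quad(m\ge3).
\ee
For each $m\ge3$, the functions $\cot t$, $\cot2t$ and $\cot mt$ are linearly independent, as their poles show. So for almost every $(t_1,t_2,t_3)\in(0,\pi/2)^3$, the numbers $t_i/\pi$ are irrational and the $3\times3$ matrices with rows $(\cot t_i,\cot2t_i,\cot mt_i)$ are nonsingular for all $m\ge3$. Fix such a triple.

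For each $i$, take four arms, one for each combination of a sign $\pm1$ and a length $t_i$ or $\pi-t_i$. Let $a_i$ be the sum of $\sigma_j\mu_j$ over these arms. Let $b_i$ be the total weight of the two arms of length $t_i$ minus that of the other two. Any real values of $a_i$ and $b_i$ can be realized by positive weights, because adding a constant to all four weights changes neither. Since $w$ vanishes on the arms, the arms contribute
\[
\sum_ia_i\ \text{ to }\ip{\sigma}{\mu},\qquad-\frac12\sum_ia_i\cot^2t_i\ \text{ to }\kappa_2,\qquad\sum_ib_i\cot mt_i\ \text{ to }\rho_m.
\]
The remaining terms of these quantities are already fixed.

The $t_i$ are distinct, so we can choose $a$ with $\ip{\sigma}{\mu}=0$ and $\kappa_2=\kappa_0$. Then $\kappa_1=\kappa_0$ by Lemma \ref{lem:sum}. The equations $\rho_1=\rho_2=0$ define a line of vectors $b$, along which each $\rho_m$ with $m\ge3$ is a nonconstant affine function. All but countably many points of this line satisfy \eqref{tuning}. We fix one of them.

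From now on, we keep $a$ fixed and let $b$ vary near the chosen point in a plane on which $(\rho_1,\rho_2)$ are affine coordinates. We realize this by weights that depend affinely on $(\rho_1,\rho_2)$. The first two conditions in \eqref{tuning} remain true. We also introduce two real amplitudes $\alpha_1,\alpha_2$ and the map
\be\label{G}
G(\rho_1,\rho_2,\alpha_2,\alpha_1):=\big(\rho_1,\ \rho_2,\ \kappa_0\alpha_2-d_1,\ \kappa_0\alpha_1^2-d_2\alpha_2\big).
\ee
It vanishes at $\rho_1=\rho_2=0$, $\alpha_2=d_1/\kappa_0$, $\alpha_1=\sqrt{d_1d_2}/\kappa_0$. Its Jacobian there is triangular with positive diagonal. Let $\mathcal B$ be a small closed ball around this point that contains no other zero of $G$ and on which the weights and amplitudes are positive. All estimates below are uniform on $\mathcal B$.

\subsection{Reduction to four equations}

Let $\psi(t):=e^t-1-t$. The equations \eqref{ends} read $\ip{\sigma}{\xi+\psi(\xi)}_\mu=0$ and $\Pi(\eta+\psi(\eta))=0$. We define a linear operator $\mathcal K:(g,g')\mapsto(\xi,\eta)$ on periodic sequences, one harmonic at a time. Its $m$-th block $\mathcal K_m$ solves \eqref{waves}, the equation $\Pi\eta[m]=\Pi g'[m]$, and the following conditions:
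\begin{itemize}
\item for $|m|\ge3$: $\ip{\sigma}{\xi[m]}_\mu=\ip{\sigma}{g[m]}_\mu$;
\item for $|m|=1,2$: $u[m]=0$;
\item for $m=0$: $\ip{\sigma}{\xi[0]}_\mu=\ip{\sigma}{g[0]}_\mu$, $u[0]=p[0]=0$, and $\xi[0]=\eta[0]\in\br\sigma+W$.
\end{itemize}
The block $\mathcal K_0$ is well defined and bounded because $\sigma\notin W$. For $|m|=1,2$ and small $\omega$, the same follows from \eqref{limitsystem} and $\cot(m\ell_0)\ne0$.

For $|m|\ge3$, the linear system is square. Let $Z^2$ be the sum of the squared norms of $\xi[m],\eta[m],u[m],p[m]$. Since $|F_m|\le1$, the parallelogram law and \eqref{waves} give $Z^2\le\|(\xi-u)[m]\|_\mu^2+\|(\eta-p)[m]\|_\mu^2$. The left-hand side of \eqref{energy} is at most $4Z\|(g,g')[m]\|_\mu$ in absolute value. With \eqref{damping}, this proves unique solvability and the bound
\be\label{Kbound}
\|\mathcal K_m\|\le4\Big(1+\frac{C}{m^2\omega}\Big).
\ee
In addition, for a fixed $|m|\ge3$, the block $\mathcal K_m$ stays bounded as $\omega\to0$ if $\rho_{|m|}\neq0$ on $\mathcal B$, because its limit system is then nonsingular. By conjugate symmetry, $\mathcal K$ maps real sequences to real sequences.

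Let $\Phi^1=(\xi^1,\eta^1)$ be the solution of \eqref{waves} that has only the harmonics $\pm1,\pm2$ and satisfies $\Pi\eta^1=0$ and $u[\pm m]=\omega\alpha_m\sigma$. Thus
\be\label{leading}
\Phi^1[m]=\ii\omega\alpha_m(\Xi_m,H_m)+o(\omega),\qquad m=1,2.
\ee
We seek a real solution $\Phi=(\xi,\eta)$ of
\be\label{fixedpoint}
\Phi=\Phi^1-\mathcal K\psi(\Phi).
\ee
We use the norm $\|f\|=\sum_m\|f[m]\|_\mu$. It satisfies $\|ff'\|\le C\|f\|\|f'\|$ with $C$ independent of $T$, and $\|\mathcal K\|\le\max_m\|\mathcal K_m\|$. Hence there is a constant $C_1$ such that, on the ball $\|\Phi-\Phi^1\|\le\omega$, the map $\psi$ is bounded by $C_1\omega^2$ and is Lipschitz with constant $C_1\omega$.

By \eqref{Kbound}, we can fix $m_0\ge4$ so that $C_1\omega\|\mathcal K_m\|\le1/2$ for all $|m|>m_0$ and all small $\omega$. We then shrink $\mathcal B$ so that $\rho_m\ne0$ on $\mathcal B$ for $3\le m\le m_0$, which is possible by \eqref{tuning}. The blocks with $|m|\le m_0$ are now bounded, so $C_1\omega\|\mathcal K\|\le1/2$ for small $\omega$. The right-hand side of \eqref{fixedpoint} is therefore a contraction of the ball $\|\Phi-\Phi^1\|\le\omega$ into itself. Its fixed point depends continuously on the parameters in $\mathcal B$, and
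\be\label{correction}
\|\Phi-\Phi^1\|\le2\|\mathcal K\psi(\Phi^1)\|=O(\omega^2).
\ee
For the last estimate, write $\psi(\Phi^1)=\frac12(\Phi^1)^2+O(\omega^3)$. The square has only harmonics $|m|\le4$, on which $\mathcal K$ is bounded, and $\|\mathcal K\|=O(1/\omega)$ controls the remainder.

By construction, $\Phi$ and its associated $u,p$ satisfy \eqref{waves} and the second equation in \eqref{ends}. The residual $\Delta:=\ip{\sigma}{e^\xi-\one}_\mu$ of the first equation has only the harmonics $\pm1,\pm2$. It remains to solve the four real equations $\Delta[1]=\Delta[2]=0$.

\subsection{Solution of the four equations}

From \eqref{leading} and \eqref{correction}, we have
\[
\psi(\xi)[1]=\omega^2\alpha_1\alpha_2\,\Xi_1\Xi_2+o(\omega^2),\qquad\psi(\xi)[2]=-\tfrac12\omega^2\alpha_1^2\,\Xi_1^2+o(\omega^2).
\]
The same formulas hold for $\eta$, with $H$ in place of $\Xi$. For $m=1,2$, equation \eqref{fixedpoint} and the limit system \eqref{limitsystem} with $u=0$ give
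\[
(\xi-\xi^1)[m]=-\sec(m\ell_0)\,\Pi\psi(\eta)[m]+o(\omega^2).
\]
Since $\Pi\sigma=w$, it follows that
\[
\Delta[m]=\ip{\sigma}{\xi^1[m]}_\mu+\ip{\sigma}{\psi(\xi)[m]}_\mu+\ip{P_m}{\psi(\eta)[m]}_\mu+o(\omega^2).
\]
Using \eqref{response} and $\kappa_1=\kappa_2=\kappa_0$, we conclude that
\[
G_\omega:=\Big(\frac{\im\Delta[1]}{\omega\alpha_1},\ \frac{\im\Delta[2]}{\omega\alpha_2},\ \frac{\re\Delta[1]}{\omega^2\alpha_1},\ \frac{\re\Delta[2]}{\omega^2}\Big)
\]
converges uniformly on $\mathcal B$ to the map $G$ in \eqref{G}. The Brouwer degree of $G$ on $\mathcal B$ is one. So the continuous map $G_\omega$ has a zero in $\mathcal B$ for every sufficiently large odd $T$.

At this zero, \eqref{waves} and \eqref{ends} hold exactly, and Lemma \ref{lem:waves} gives a $T$-periodic orbit of BDRS. The vectors $\Xi_1$ and $H_1$ are nonzero on the arms. By \eqref{leading} and \eqref{correction}, $\xi[1]\ne0$ and $\eta[1]\ne0$. Hence neither $x^k$ nor $y^k$ is constant. \qed

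\end{document}
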